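# The Noise-Sensitivity Phase Transition for Sparse Measurement Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-sparse vector $x^0\in\mathbb R^N$ is to be estimated from $n$ measurements $y=Ax^0+z^0$ by $\ell_1$-penalized least squares. For Gaussian $A$, Donoho, Maleki and Montanari computed the minimax noise sensitivity and found that it diverges exactly at the noiseless phase boundary. Experiments have suggested that sparse "expander" matrices share this boundary.

We solve the problem for random matrices with $d$ nonzero entries per column, in their usual regime $k=o(N)$, $d\asymp\log(N/k)$, $n\asymp k\log(N/k)$. Let $kd/n\to\alpha$ and $k\log(N/k)/n\to r$. We prove that exact recovery has a sharp boundary $r=r_c(\alpha)$, given by an explicit Poisson formula. We find the limiting risk of the LASSO, and show that the minimax noise sensitivity is finite exactly when $r<r_c(\alpha)$. The Gaussian formulas reappear as $\alpha\to\infty$.

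The new boundary is not the Gaussian boundary $r=1/2$, and it can be better: $r_c(1)>0.511$. Thus sparse matrices are stable at points where Gaussian matrices fail even without noise. For nonnegative signals and $0/1$ matrices, $1.75\,k\log(N/k)$ measurements give exact recovery, against $2k\log(N/k)$ for Gaussian matrices.

## 1 Introduction

We observe
$$y=Ax^0+z^0,\qquad z^0\sim\mathsf N(0,\sigma^2I_n),$$
where $A$ is a known $n\times N$ matrix and $x^0$ has at most $k$ nonzero entries. The LASSO estimate $\hat x$ is any minimizer of
$$\tfrac12\|y-Ax\|_2^2+\lambda\|x\|_1. \tag{1.1}$$
When $\sigma=0$ we instead solve
$$\text{minimize }\|x\|_1\quad\text{subject to } Ax=y. \tag{1.2}$$

For Gaussian $A$, with $n/N\to\delta$ and $k/n\to\rho$, both problems are understood exactly. Problem (1.2) recovers $x^0$ below a curve $\rho=\rho_{\ell_1}(\delta)$, and $\rho_{\ell_1}(\delta)\sim1/(2\log(1/\delta))$ as $\delta\to0$ [DT09a]. Donoho, Maleki and Montanari [DMM] derived the worst-case risk of the best-tuned LASSO, which is finite precisely below the same curve. The underlying risk formula was proved in [BM]. In the very sparse limit, with $r=k\log(N/k)/n$ and unit-norm columns, their answer reads
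$$\frac{\|\hat x-x^0\|_2^2}{n\sigma^2}\approx\frac{2r}{1-2r}\qquad(r<1/2), \tag{1.3}$$
and is infinite for $r\ge1/2$.

Matrices with only $d=O(\log(N/k))$ nonzeros per column are much cheaper to store and apply. Berinde, Gilbert, Indyk, Karloff and Strauss [BGIKS] proved that they work with $n=O(k\log(N/k))$. In simulations, both [BGIKS] and [DT09b] found their phase transition close to the Gaussian one, and Section 6.2 of [DMM] accordingly lists expanders among the ensembles that appear to share it. The rigorous results known to me, such as [BT], are sufficient conditions far from the observed curve.

### 1.1 Results

Let $\alpha=\lim kd/n$, the mean number of nonzero coefficients seen by one measurement. Let $m$ be a sum of $\mathrm{Poisson}(\alpha)$ many independent random signs. Define $u>0$ and $r_c(\alpha)$ by
$$\mathbb E\sqrt{u^2+m^2}=\alpha,\qquad r_c(\alpha)=\mathbb E\Big[m\operatorname{arsinh}\frac mu\Big]+\alpha\log\frac u\alpha. \tag{1.4}$$
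We prove the following.

1. Problem (1.2) succeeds for $r<r_c(\alpha)$ and fails for $r>r_c(\alpha)$.
2. The limiting LASSO risk is determined by a scalar equation. In it, interference is compound Poisson and the residual is a nonlinear function of noise plus interference.
3. The minimax noise sensitivity is finite if and only if $r<r_c(\alpha)$. It tends to (1.3) as $\alpha\to\infty$.

### 1.2 Structure of the Argument

The LASSO residual is the projection of $y$ onto the polytope $\{v:\|A^Tv\|_\infty\le\lambda\}$. We show that this polytope acts like the ball of a norm defined by the moment generating function of a column. For Gaussian columns that norm is Euclidean, and for sparse columns it is not. Section 2 studies the norm, Section 3 states the theorems, and Section 4 proves them.

### 1.3 Scope

The theorems assume $k=o(N)$ and $k\gg\log^2(N/k)$. In this whole range we determine the squared error with each coordinate's contribution capped at an arbitrarily large level. We remove the cap when $k=N^{\zeta+o(1)}$ with $0<\zeta<1/2$. The minimax risk is obtained as a scalar variational formula; we do not identify a least-favorable signal at finite $\alpha$.

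## 2 A Scalar Problem

### 2.1 The norm and the boundary

Put $\beta=r/\alpha$. Let $s$ be a random sign, independent of the variables $V,W$ below. A *tilt* is a random variable $f\ge0$, possibly depending on $s$, with $\mathbb Ef=1$. Write $\operatorname{Ent}f=\mathbb Ef\log f$. Gibbs' inequality states that for $t>0$,
$$\mathbb E[fsV]\le\frac{\operatorname{Ent}f+\log\mathbb E\cosh tV}{t}, \tag{2.1}$$
with equality exactly when $f\propto e^{tsV}$. Define
$$\|V\|_\beta=\inf_{t>0}\frac{\beta+\log\mathbb E\cosh tV}{t}.$$
This is the entropic value-at-risk of $sV$. If $V$ has all exponential moments, it equals $\sup\{\mathbb E[fsV]:\operatorname{Ent}f\le\beta\}$ [AJ]. It is a norm, it is monotone in $|V|$, and $c_\beta\mathbb E|V|\le\|V\|_\beta\le\|V\|_\infty$ for some $c_\beta>0$. The infimum over $t$ is attained whenever $\|V\|_\beta<\|V\|_\infty$.

Given $W$ with $\mathbb E|W|<1$, choose $c>0$ with $\mathbb E\sqrt{c^2+W^2}=1$, and set
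$$f_W=\sqrt{c^2+W^2}+sW=c\,e^{s\operatorname{arsinh}(W/c)},\qquad J(W)=\operatorname{Ent}f_W.$$
Then $\mathbb E[f_WsV]=\mathbb E[WV]$ and $J(W)=\log c+\mathbb E[W\operatorname{arsinh}(W/c)]$. The inequalities $\log c\le c-1$ and $\sqrt{1+x}\ge1+x/2-x^2/8$ give
$$J(W)\le\frac{\mathbb EW^2}{2c}+\frac{\mathbb EW^4}{8c^3},\qquad c\ge1-\mathbb E|W|. \tag{2.2}$$

Put $I=J(m/\alpha)$. Then $r_c(\alpha)=\alpha I$, so $r<r_c$ means $\beta<I$. By (2.1),
$$r_c(\alpha)=\max_{\phi\text{ odd}}\big\{\mathbb E[m\phi(m)]-\alpha\log\mathbb E\cosh\phi(m)\big\}. \tag{2.3}$$

**Lemma 2.1.** *If $\beta<I$, there are $\beta'>\beta$, $\gamma_0\in(0,1)$ and a bounded odd function $\psi$ with $\mathbb E\psi(m+1)=1$ and $\|\psi(m)\|_{\beta'}<1-\gamma_0$.*

*Proof.* Let $\phi$ be the maximizer in (2.3), and take $\beta<\beta'<I$. The Poisson identity $\mathbb E[m\phi(m)]=\alpha\mathbb E\phi(m+1)$ gives
$$\mathbb E\phi(m+1)=I+\log\mathbb E\cosh\phi(m)>\|\phi(m)\|_{\beta'}.$$
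Truncate $\phi$ at a high level and rescale. ∎

### 2.2 The equilibrium equation

Fix $\ell>0$ and a compactly supported law $\nu$ on $[0,\infty)$. For $\theta\in[0,\infty]$, define the *noise plus interference*
$$R_\theta=Z+\sum_{i=1}^{\Pi}s_ie_i,\qquad e_i=\min(X_i,\theta).$$
Here $Z\sim\mathsf N(0,1)$, $\Pi\sim\mathrm{Poisson}(\alpha)$, the signs $s_i$ and the amplitudes $X_i\sim\nu$ are all independent. On this space $m=\sum_{i\le\Pi}s_i$.

Let $V_\theta$ be the $L^2$ projection of $R_\theta$ onto the closed convex set $\{\|V\|_\beta\le\ell\}$. Dropping subscripts, put $W=R-V$ and $\mu=\mathbb E[WV]/\ell\ge0$.

**Lemma 2.2.** *We have $V=p(R)$, where $p=p_\theta$ is of one of two types.*

- *Regular: $p(x)+g\sinh(t\,p(x))=x$ for some $g\ge0$ and $t>0$. Then $p$ is odd, 1-Lipschitz, strictly increasing and unbounded.*
- *Saturated: $p$ is truncation to $[-\ell,\ell]$.*

*Moreover $W=\mu\,\mathbb E_s[sf]$ for a tilt $f=f(R,s)$ with $\operatorname{Ent}f\le\beta$, which is continuous and of at most linear growth in $R$. In the regular case with $\mu>0$, we have $f=e^{\beta+t(sV-\ell)}$ and $g\le\mu$.*

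*Proof.* Monotonicity of the norm shows that $V$ lies between $0$ and $R$. The set $\mathcal D=\{\mathbb E_s[sf]:\operatorname{Ent}f\le\beta\}$ is convex and weakly compact in $L^1$. The projection inequality gives $\mathbb E[WV']\le\mu\|V'\|_\beta$ for all bounded $V'$, so $W\in\mu\mathcal D$ by separation.

If $\mu=0$, take $g=0$ and $f=1$. Otherwise the tilt representing $W$ satisfies $\mathbb E[fsV]=\ell$, and there are two cases.

If $\|V\|_\infty\le\ell$, then $V$ is also the projection of $R$ onto the smaller set $\{\|V\|_\infty\le\ell\}$, which is truncation. The tilt is supported on $\{sV=\ell\}$, so $f=2(sW)_+/\mu$.

If $\|V\|_\infty>\ell$, the infimum defining $\|V\|_\beta$ is attained at some $t$, and (2.1) must be an equality there. Hence $f=e^{tsV}/\mathbb E\cosh tV$ and $\mathbb E\cosh tV=e^{t\ell-\beta}$. This gives $W=g\sinh tV$ with $g=\mu/\mathbb E\cosh tV$. ∎

**Definition 2.3.** The *equilibrium threshold* $\theta_*=\theta_*(\ell,\nu)$ is the smallest solution of
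$$\mathbb E\,p_\theta(R_\theta+\theta)=\ell. \tag{2.4}$$
If there is no finite solution, we set $\theta_*=\infty$.

The left side of (2.4) equals $\mathbb E[V_\theta e^{\theta Z-\theta^2/2}]$. It is therefore continuous in $\theta$, and it vanishes at $0$.

If $\theta_*<\infty$, then $p_{\theta_*}$ is regular, because a saturated $p$ makes the left side smaller than $\ell$. If $\theta_*=\infty$, then $p_\infty$ is saturated, because otherwise the left side tends to infinity.

At equilibrium write $q(x)=\mathbb Ep(R+x)$ and $e=\min(X,\theta_*)$. In both cases,
$$0\le q(e)\le\ell,\qquad q(e)=\ell\ \text{ when }X>\theta_*. \tag{2.5}$$

## 3 Main Results

### 3.1 Terminology

**The ensemble.** We take $A=B/\sqrt d$. The columns $b_1,\dots,b_N$ of $B$ are independent. Each has $d$ nonzero entries, which are independent random signs placed in a uniformly random set of rows.

**The large-system limit.** We assume
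$$N/k\to\infty,\qquad k/d^2\to\infty,\qquad kd/n\to\alpha,\qquad k\log(N/k)/n\to r,$$
with $\alpha,r\in(0,\infty)$. Then $d\to\infty$ and $N/k=e^{(\beta+o(1))d}$. The abbreviation *w.h.p.* means with probability tending to one.

**Signals.** The signal is independent of $A$. By the symmetries of the ensemble, we may take it nonnegative and supported on $S=\{1,\dots,k\}$. Columns outside $S$ are called *null*.

In the noisy problem the detection scale is $\sigma\sqrt d\asymp\sigma\sqrt{\log(N/k)}$. We therefore set $\lambda=\sigma\sqrt d\,\ell$, and $x^0_j=\sigma\sqrt d\,X_j$ for $j\in S$ with $X_j$ iid from $\nu$. For $\Lambda\in(0,\infty]$, the loss is
$$\mathrm{Err}_\Lambda=\frac1{n\sigma^2}\sum_{j=1}^N\min\big\{(\hat x_j-x^0_j)^2,\ \Lambda\sigma^2d\big\}.$$

### 3.2 The theorems

**Theorem 3.1 (Noiseless boundary).** *Let $x^0$ have $k$ nonzero entries. If $r<r_c(\alpha)$, then w.h.p. $x^0$ is the unique solution of (1.2). If $r>r_c(\alpha)$, then w.h.p. it is not.*

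**Theorem 3.2 (LASSO risk).** *Let $\nu$ be supported in $[0,\sqrt\Lambda]$, where $\Lambda<\infty$.*

*(a) If $\theta_*<\infty$, then $\mathrm{Err}_\Lambda\to\alpha\,\mathbb E\min(X,\theta_*)^2$ in probability.*

*(b) If in addition $k=N^{\zeta+o(1)}$ with $0<\zeta<1/2$, then $\mathrm{Err}_\infty$ has the same limit.*

*(c) If $\theta_*=\infty$, then $\mathrm{Err}_\Lambda\ge\alpha\,\mathbb EX^2-o_P(1)$.*

For large $\ell$ the map $p_\ell$ is the identity, so $\theta_*<\infty$. Penalties falling under (c) are therefore never needed. The worst-case limiting risk of the best-tuned LASSO is thus
$$M^*(\alpha,r)=\sup_\nu\ \inf_{\ell>0}\ \alpha\,\mathbb E\min\big(X,\theta_*(\ell,\nu)\big)^2.$$

**Theorem 3.3 (Noise sensitivity).**

*(a) If $r<r_c(\alpha)$, then $M^*(\alpha,r)<\infty$. A single $\ell$ gives bounded risk for all $\nu$.*

*(b) If $r\ge r_c(\alpha)$, then $M^*(\alpha,r)=\infty$.*

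*(c) As $\alpha\to\infty$, we have $r_c(\alpha)\to1/2$, and $M^*(\alpha,r)\to2r/(1-2r)$ for each $r<1/2$.*

### 3.3 Comparison to the Gaussian phase transition

The table gives numerical values of $r_c$, and of the boundary $r_c^+$ for nonnegative signals from Section 5.1.

| $\alpha$ | 1/4 | 1/2 | 1 | 2 | Gaussian |
|---|---|---|---|---|---|
| $r_c$ | 0.426 | 0.502 | 0.513 | 0.505 | 0.5 |
| $r_c^+$ | 0.388 | 0.504 | 0.573 | 0.570 | 0.5 |

Appendix A verifies that $r_c(1)>0.511$. So for $1/2\le r\le0.511$, the sparse ensemble has finite noise sensitivity while the Gaussian formula is infinite. The separation also occurs in the usual phase plane, with a constant number of nonzeros per column.

**Corollary 3.4.** *For every sufficiently small $\delta$, put $d=\lceil\log(1/\delta)/0.51\rceil$ and $\rho=1/d$. Then $\rho>1.01\,\rho_{\ell_1}(\delta)$. Nevertheless, with $n=\lfloor\delta N\rfloor$ and $k=\lfloor\rho n\rfloor$, problem (1.2) recovers $x^0$ with probability at least $0.99$ for all large $N$.*

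*Proof.* The first claim follows from the asymptotics of $\rho_{\ell_1}$. If the second failed along a sequence $\delta\to0$, a diagonal sequence would contradict Theorem 3.1 with $\alpha=1$ and $r=0.51$. ∎

## 4 Proofs

Throughout, $\sigma=1$, and estimates written with $O(\cdot)$ or $o(\cdot)$ for random quantities hold w.h.p.

### 4.1 Properties of the ensemble

An *atom* is one of the $2n$ signed coordinate vectors of $\mathbb R^n$. Let $U$ be the uniform law on atoms. A generic column $b$ is a sum of $d$ iid atoms, conditioned to lie in distinct rows. Let $L_a$ be the number of columns in $S$ that meet row $a$.

For weights $x_a\ge0$, Maclaurin's inequality gives
$$\mathbb E\prod_{a\in\operatorname{supp}b}x_a\le\Big(\frac1n\sum_ax_a\Big)^d. \tag{4.1}$$

Let $\mathbf R=z^0+\sum_{j\in S}e_jb_j$, where $e_j=\min(X_j,\theta_*)$. We put $e_j=X_j=0$ for null $j$.

**Lemma 4.1.** *Empirical averages of continuous functions of $(\mathbf R_a,L_a)$ with at most exponential growth converge to their expectations under $(R,\Pi)$. Moreover, for odd Lipschitz $\chi$:*

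*(i) for $j\in S$, $\ d^{-1}\langle b_j,\chi(\mathbf R)\rangle-\mathbb E_R\chi(R+e_j)\to0$ in $L^2$;*

*(ii) if $x>\|\chi(R)\|_\beta$, only $o(k)$ null columns have $|\langle b_j,\chi(\mathbf R)\rangle|>dx$.*

*The same holds for $\mathbf m=\sum_{j\in S}b_j$ and $m$ in place of $\mathbf R$ and $R$. Finally, for $j\in S$, the fraction of rows of $b_j$ with $L_a=1$ tends to $e^{-\alpha}$.*

*Proof.* Each column meets a given row with probability $d/n$, and $k(d/n)^2\to0$. So the data in two distinct rows converge to independent compound Poisson copies, with all exponential moments bounded. A variance calculation gives the first claim.

Applying the same calculation to the $d$ rows of $b_j$, after removing column $j$, gives (i) and the last claim.

Null columns are independent of $\mathbf R$. By (4.1) and Chernoff's bound, each satisfies the inequality in (ii) with conditional probability at most $2e^{-(\beta+c)d}$, for some $c>0$. ∎

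The next lemma is essentially due to [BGIKS].

**Lemma 4.2.** *For every $\kappa>0$ there is $\eta>0$ such that, w.h.p., every set $T$ of at most $\eta k$ columns meets at least $(1-\kappa)d|T|$ rows and satisfies*
$$\|h_T\|_1\le\kappa\Big(\|h\|_1+\frac{\sqrt n}{d}\|Bh\|_2\Big)\qquad\text{for all }h\in\mathbb R^N. \tag{4.2}$$

*Proof.* Put $\kappa'=\kappa/4$. The probability that some $\tau$ columns have at least $\kappa'd\tau$ atoms repeating an earlier row is at most
$$\Big[\frac{eN}\tau\,2^d\Big(\frac{d\tau}{n-d}\Big)^{\kappa'd}\Big]^\tau.$$
For small $\eta$ and all $\tau\le2\eta k$, this is at most $e^{-d\tau}$. That proves the expansion claim.

Sort the coordinates of $h$ by decreasing magnitude into blocks $T_0,T_1,\dots$ of size $\tau=\lfloor\eta k\rfloor$. Let $\Gamma$ be the set of rows met by $T_0$. Expansion of the initial segments of $T_0$, with summation by parts, gives $\|Bh_{T_0}\|_1\ge(1-2\kappa')d\|h_{T_0}\|_1$.

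By expansion of $T_0\cup T_i$, at most $2\kappa'd\tau$ atoms of $T_i$ lie in $\Gamma$. Each has coefficient at most $\|h_{T_{i-1}}\|_1/\tau$ in magnitude. Therefore
$$d\|h_{T_0}\|_1-4\kappa'd\|h\|_1\le\|(Bh)_\Gamma\|_1\le\sqrt{\eta kd}\,\|Bh\|_2.$$
Taking $\eta$ small gives (4.2). ∎

**Lemma 4.3.** *W.h.p., every open or closed halfspace $\mathcal H$ containing at most one null column has $\mathbb P(b\in\mathcal H)\le e^{-(\beta-o(1))d}$.*

*Proof.* We use the $\varepsilon$-net theorem [BEHW]. For a class of VC dimension $D$ and $M\ge\max(D,8/\varepsilon)$ iid points, the probability that some set of measure above $\varepsilon$ contains none of the points is at most $2(2eM/D)^D2^{-\varepsilon M/2}$.

Apply this to each half of the null columns, with $D=n+1$ and $\varepsilon=e^{-(\beta-\gamma)d}$ for a small fixed $\gamma>0$. Then $\varepsilon M=ke^{(\gamma+o(1))d}$, whereas $D\log(2eM/D)=O(kd^2)$. ∎

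Lower bounds on halfspace probabilities will come from a change of measure. Let $Q=fU$ be a law on atoms, and let $E$ be an event concerning $d'\le d$ atoms. Hölder's inequality gives, for $\tau>0$,
$$U^{d'}(E)\ge Q^{d'}(E)^{1+1/\tau}\,(\mathbb E_Uf^{1+\tau})^{-d'/\tau}. \tag{4.3}$$
For each limiting tilt that we use, $\tau^{-1}\log\mathbb Ef^{1+\tau}\to\operatorname{Ent}f$ as $\tau\downarrow0$.

Under $Q^{d'}$, a row is repeated with probability at most $d^2\mathbb E_Uf^2/n$. This is $o(1/d)$ when $\mathbb E_Uf^2=O(1)$, because $k/d^2\to\infty$.

### 4.2 Derivation of Theorem 3.1

**Recovery.** Take $\psi$ and $\gamma_0$ from Lemma 2.1, and set $c_j=\langle b_j,\psi(\mathbf m)\rangle/d$. Then $|c_j|\le\|\psi\|_\infty$. Fix a small $\kappa>0$. Let $T$ consist of:

- the null columns with $|c_j|>1-\gamma_0$;
- the columns in $S$ with $|c_j-1|>\kappa$;
- the columns in $S$ having fewer than $e^{-\alpha}d/2$ rows with $L_a=1$.

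By Lemma 4.1, $|T|=o(k)$.

Suppose $Bh=0$ and $\|x^0+h\|_1\le\|x^0\|_1$. Then $\sum_{j\in S}h_j+\|h_{S^c}\|_1\le0$. Subtract $\sum_jc_jh_j=0$ and use (4.2):
$$\gamma_0\|h_{S^c}\|_1\le\kappa\|h\|_1+(\|\psi\|_\infty+2)\|h_T\|_1\le C\kappa\|h\|_1.$$
The rows with $L_a=1$ give
$$\tfrac12e^{-\alpha}d\,\|h_{S\setminus T}\|_1\le\|Bh_S\|_1=\|Bh_{S^c}\|_1\le d\|h_{S^c}\|_1.$$
Altogether $\|h\|_1\le C'\kappa\|h\|_1$, with $C'$ independent of $\kappa$. For small $\kappa$ this forces $h=0$.

**Failure.** Suppose $x^0$ is the unique solution. Strict complementarity for linear programs provides $v$ with $\langle b_j,v\rangle=d$ on $S$ and $|\langle b_j,v\rangle|<d$ off $S$. By Lemma 4.3,
$$\mathbb P(\langle b,v\rangle\ge d)\le e^{-(\beta-o(1))d}. \tag{4.4}$$
We now bound the same probability from below, with estimates that are uniform in $v$.

For an atom $\xi$, put $w(\xi)=\langle\xi,v\rangle-1$. Fix $\gamma>0$. Let $\mathcal A$ be the set of the $\lceil2ne^{-\gamma d}\rceil$ atoms with largest $w$. Let $M=\min_{\mathcal A}w$, and let $\Gamma$ be the set of rows of these atoms.

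Let $S'$ be the set of columns in $S$ that avoid $\Gamma$. Then
$$|S\setminus S'|\le\sum_{a\in\Gamma}L_a\le\Big(|\Gamma|\sum_aL_a^2\Big)^{1/2}=o(k).$$
Put $\mathbf W=\frac n{|S'|d}\sum_{j\in S'}b_j$. This vector vanishes on $\Gamma$ and has $\|\mathbf W\|_1\le n$. So there is $c\ge0$ for which
$$f(a,s)=\mathbf 1_{\{a\notin\Gamma\}}\Big(\sqrt{c^2+\mathbf W_a^2}+s\mathbf W_a\Big)$$
is a density with respect to $U$. Under $Q=fU$ we have $w\le M$ and $\mathbb E_Qw=\langle\mathbf W,v\rangle/n-1=0$.

The vector $\sum_{j\in S'}b_j$ agrees with $\mathbf m$ outside $o(n)$ rows, and its entries are bounded by $L_a$. Hence $\mathbb E_Uf^{1+\tau}\to\mathbb Ef_{m/\alpha}^{1+\tau}$ for $0<\tau\le1$.

Draw $d-1$ atoms from $Q$. The variable $\sum_i(M-w(\xi_i))$ is nonnegative with mean $(d-1)M$. Markov's inequality gives
$$Q^{d-1}\Big(\sum_iw(\xi_i)\ge-M\Big)\ge\frac1d.$$
If we also require distinct rows outside $\Gamma$, the probability is still at least $1/(2d)$. By (4.3) with small $\tau$, this event has $U^{d-1}$-probability at least $e^{-(I+\gamma)d}$.

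A final atom lies in $\mathcal A$ with probability at least $e^{-\gamma d}$. In that case all $d$ rows are distinct and the total of $w$ is nonnegative. Thus
$$\mathbb P(\langle b,v\rangle\ge d)\ge e^{-(I+2\gamma)d}.$$
If $\beta>I$, this contradicts (4.4) for small $\gamma$. ∎

### 4.3 The LASSO residual

In the variables $X=x/\sqrt d$, the objective (1.1) is $\frac12\|y-BX\|_2^2+d\ell\|X\|_1$. Its residual $\hat v$ is the projection of $y$ onto
$$\mathcal K=\{v:|\langle b_i,v\rangle|\le d\ell\text{ for all }i\}.$$
Let $\mathcal K^j$ be this polytope with constraint $j$ omitted. Let $v^j(t)$ be the projection of $y-(X_j+t)b_j$ onto $\mathcal K^j$. It is the residual obtained when the error in coordinate $j$ is frozen at $t$. In particular, with $H=\hat X-X$, we have $v^j(H_j)=\hat v$.

Let $p,R,V,W,\mu$ be the equilibrium objects of Section 2.2, and put $\mathbf w=p(\mathbf R)$.

**Proposition 4.4.** *We have $\|\hat v-\mathbf w\|_2^2=o(n)$. For each fixed $t_0$, the same holds for $v^j(t)$, uniformly in $j$ and $|t|\le t_0$.*

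*Proof.* **Step 1: $\mathbf w$ is nearly feasible.** Let $\mathbf w'$ be $1-\gamma$ times the truncation of $\mathbf w$ at a large level $K$. By Lemma 4.1 and (2.5), we have $|\langle b_j,\mathbf w'\rangle|\le(1-\gamma/2)d\ell$ for all $j$ outside a set $T$ of size $o(k)$.

Let $\tilde v$ be the projection of $\mathbf w'$ onto $\mathcal K$. The optimality conditions give $\mathbf w'-\tilde v=Bh$ with $\langle Bh,\tilde v\rangle=d\ell\|h\|_1$. For $\kappa\le\gamma\ell/(2K)$, inequality (4.2) yields
$$\|Bh\|_2^2=\langle Bh,\mathbf w'\rangle-d\ell\|h\|_1\le Kd\|h_T\|_1-\tfrac12\gamma d\ell\|h\|_1\le K\kappa\sqrt n\,\|Bh\|_2.$$
Let $\kappa\to0$, then $K\to\infty$, then $\gamma\to0$. We obtain $\operatorname{dist}(\mathbf w,\mathcal K)=o(\sqrt n)$.

**Step 2: $\mathbf w$ is nearly optimal.** We claim that, uniformly over $v\in\bigcup_j\mathcal K^j$ with $\|v\|_2^2\le Cn$,
$$\langle\mathbf R-\mathbf w,v\rangle\le\mu\ell n+o(n). \tag{4.5}$$
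This is trivial if $\mu=0$. Otherwise, approximate the tilt of Lemma 2.2 within $\gamma$ in $L^2$ by a bounded continuous tilt $\tilde f$ with $\operatorname{Ent}\tilde f<\beta$. To do so, mix it with the constant $1$, truncate and normalize.

Give the atom $(a,s)$ a probability $Q$ proportional to $\tilde f(\mathbf R_a,s)$. Under $Q$, the variable $\langle\xi,v\rangle$ has bounded variance and mean
$$\frac{\langle\mathbf R-\mathbf w,v\rangle}{\mu n}+O(\gamma)+o(1).$$
Suppose this mean exceeds $\ell+\gamma$. By Chebyshev's inequality, the sum over $d$ atoms exceeds $d\ell$ with $Q^d$-probability tending to one. Then (4.3) gives $\mathbb P(\langle b,v\rangle>d\ell)\ge e^{-(\beta-c)d}$ with $c>0$, contradicting Lemma 4.3. This proves (4.5).

**Step 3: conclusion.** We have $y=\mathbf R+\sum_j(X_j-e_j)b_j$, with nonnegative coefficients. By Lemma 4.1 and (2.5),
$$\langle y-\mathbf w,\mathbf w\rangle=\mu\ell n+d\ell\sum_j(X_j-e_j)+o(n).$$
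Let $v$ be $\hat v$ or $v^j(t)$; in either case $\|v\|_2^2=O(n)$. By (4.5) and the constraints on $v$, the same expression is an upper bound for $\langle y-\mathbf w,v\rangle$. An omitted constraint costs only $O(\sqrt{dn})=o(n)$. Hence
$$\langle y-\mathbf w,v-\mathbf w\rangle\le o(n).$$
On the other hand, $v$ is the projection of a point within $O(\sqrt d)$ of $y$ onto a convex set containing $\mathcal K$. Step 1 therefore gives $\langle y-v,\mathbf w-v\rangle\le o(n)$. The two left sides add up to $\|v-\mathbf w\|_2^2$. ∎

### 4.4 Derivation of Theorem 3.2

Proposition 4.4 controls an average over all rows. We need control on the $d$ rows of a single column, and the Gaussian noise supplies it. Put
$$\mathbf R^j=\mathbf R-e_jb_j,\qquad\Delta^j(t)=v^j(t)-p(\mathbf R^j-tb_j).$$
Call $j$ *$(\gamma,t)$-bad* if $|\Delta^j_a(t)|>\gamma$ on at least $\gamma d$ rows of $b_j$.

**Lemma 4.5.** *For fixed $\gamma$ and $t$, only $o(k)$ columns are $(\gamma,t)$-bad. If $\log N=O(d)$, then w.h.p. none is.*

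*Proof.* By Proposition 4.4 there is a sequence $\varepsilon_n\to0$ such that, w.h.p., $\|\Delta^j(t)\|_2^2\le\varepsilon_nn$ for all $j$. Let $E_j(t)$ be the event that this inequality holds for $j$ and that $j$ is $(\gamma,t)$-bad.

The vector $\Delta^j(0)$ is independent of $b_j$. Hence
$$\mathbb P(E_j(0))\le2^d(\varepsilon_n/\gamma^2)^{\gamma d}.$$
The vector $\Delta^j(t)$ is obtained from $\Delta^j(0)$ by replacing $z^0$ with $z^0-tb_j$. The likelihood ratio of this shift has second moment $e^{t^2d}$. By Cauchy–Schwarz,
$$\mathbb P(E_j(t))\le e^{t^2d/2}\,\mathbb P(E_j(0))^{1/2}.$$
This is eventually smaller than $e^{-Cd}$, for every $C$. Now sum over the $N=ke^{O(d)}$ columns. ∎

**Part (a).** Fix $t_0$ and $\eta>0$. We first show that
$$\#\{j:|H_j|\le t_0,\ |H_j+e_j|>\eta\}=o(k). \tag{4.6}$$

Fix a large $K$. Since $p$ is strictly increasing, we can choose $\gamma<\min(\eta,1/4)$ so that
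$$|x|\le K\ \text{ and }\ |p(x)-p(x')|\le3\gamma\quad\Longrightarrow\quad|x-x'|\le\eta/2.$$
Let $\Gamma$ be the set of rows with $|\mathbf R_a|>K$ or $|\hat v_a-\mathbf w_a|>\gamma$. Then $|\Gamma|/n\to\mathbb P(|R|>K)$. For large $K$, expansion with $\kappa=1/4$ shows that at most $4|\Gamma|/d$ columns have half or more of their rows in $\Gamma$.

Discard those columns. Also discard the $o(k)$ columns that are $(\gamma,t)$-bad at some point $t$ of a grid of mesh $\gamma/2$ in $[-t_0,t_0]$.

Take a remaining $j$ with $|H_j|\le t_0$, and let $t$ be the grid point nearest to $H_j$. Projections are nonexpansive, so $\|v^j(t)-\hat v\|_2^2\le\gamma^2d/4$. These two vectors therefore differ by more than $\gamma$ on at most $d/4$ rows. Counting the exceptional rows, we find a row $a$ of $b_j$ with $|\mathbf R_a|\le K$ and
$$\big|p(\mathbf R_a)-p(\mathbf R_a\pm(t+e_j))\big|\le3\gamma$$
for the appropriate sign. Hence $|H_j+e_j|\le\eta$. Letting $K\to\infty$ proves (4.6).

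Comparing the objective at $\hat X$ and at $0$ gives $\|H\|_1=O(k)$. So at most $O(k/t_0)$ coordinates have $|H_j|>t_0$. The null coordinates with $|H_j|\le\eta$ contribute $O(\eta k)$ to $\|H\|_2^2$. Letting $\eta\to0$ and $t_0\to\infty$, we obtain
$$\mathrm{Err}_\Lambda=\frac dn\sum_j\min(H_j^2,\Lambda)=\frac dn\sum_{j\in S}e_j^2+o(1)\longrightarrow\alpha\,\mathbb Ee^2.$$

**Part (b).** It suffices to show that $\|H\|_\infty$ is w.h.p. bounded by a constant. Under the hypothesis, $\log N=O(d)$, $\ d/n\le e^{-cd}$, and the bound in Lemma 4.3 is $o(1/n)$.

Let $v\in\mathcal K^j$. A single entry with $|v_a|>d\ell$ would give $\mathbb P(\langle b,v\rangle>d\ell)\ge1/(4n)$. So $\|v\|_\infty\le d\ell$.

For $\ell\le x\le d\ell$, let $\varrho$ be the fraction of rows with $|v_a|>x$, and put $\tau=\lceil d\ell/x\rceil$. Suppose $\varrho\ge2d/n$. With probability at least $\frac12(\varrho/4)^\tau$, each of the first $\tau$ atoms of $b$ contributes more than $x$ and the remaining atoms have a nonnegative total. By Lemma 4.3, this probability is at most $e^{-\beta d/2}$. Whether or not $\varrho\ge 2d/n$, it follows that $\varrho\le Ce^{-cx}$. Hence
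$$\frac1n\sum_ae^{c'|v_a|}\le C'\qquad\text{for all }j\text{ and all }v\in\mathcal K^j.$$
By Lemma 4.1, every $\mathbf R^j$ satisfies a bound of the same form.

Both $v^j(0)$ and $\mathbf R^j$ are independent of $b_j$. So (4.1) and a union bound give a constant $C_0$ such that, w.h.p., for all $j$,
$$\sum_{a\in\operatorname{supp}b_j}\big(|v^j_a(0)|+|\mathbf R^j_a|\big)\le C_0d.$$

Choose $t\ge2$ with $p(t)/2>C_0+\ell+2$, and put $\gamma=t^{-2}$. By Lemma 4.5, no column is $(\gamma,\pm t)$-bad. We split $\langle b_j,v^j(t)\rangle$ over the rows of $b_j$.

- A row with $|\Delta^j_a(t)|\le\gamma$ contributes at most $-p(t)+|\mathbf R^j_a|+\gamma$.
- There are at most $\gamma d$ other rows. Since $\|v^j(t)-v^j(0)\|_2\le t\sqrt d$, together they contribute at most $\sum_{a\in\operatorname{supp}b_j}|v^j_a(0)|+\sqrt\gamma\,td$.

Therefore
$$\langle b_j,v^j(t)\rangle\le d\big(-p(t)/2+C_0+2\big)<-d\ell.$$
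The objective, minimized over the other coordinates, is a convex function of the error in coordinate $j$. Its derivative at $t$ is $d\ell-\langle b_j,v^j(t)\rangle>0$, so $H_j<t$. In the same way $\langle b_j,v^j(-t)\rangle>d\ell$, which gives $H_j>-t$.

**Part (c).** Here $p$ is saturated, so $q$ is bounded away from $\ell$ on the support of $\nu$. Also
$$\sum_{j\in S}|\langle b_j,\hat v-\mathbf w\rangle|\le\sum_aL_a|\hat v_a-\mathbf w_a|=o(kd).$$
By Lemma 4.1(i), all but $o(k)$ indices $j\in S$ have $|\langle b_j,\hat v\rangle|<d\ell$. For these indices $\hat X_j=0$. ∎

### 4.5 Noise sensitivity below the phase transition

We prove Theorem 3.3(a). Take $\psi,\beta',\gamma_0$ from Lemma 2.1, and fix $\ell\ge e^\beta/\gamma_0$. We show that $\sup_\nu\theta_*(\ell,\nu)<\infty$.

Put $V^\circ=\psi(m)$ and $\bar e=\alpha\,\mathbb Ee$. The Poisson identity, Gaussian integration by parts and (2.5) give
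$$\mathbb E[RV^\circ]=\bar e,\qquad\mu\ell\le\mathbb E[RV]=\mathbb Ep'(R)+\alpha\,\mathbb E[e\,q(e)]\le1+\ell\bar e.$$
Lemma 2.2 gives $\mathbb E[WV^\circ]\le(1-\gamma_0)\mu$, so
$$\bar e\le\mathbb E[VV^\circ]+(1-\gamma_0)\mu. \tag{4.7}$$
Since $\mathbb E|V|\le\ell/c_\beta$ and $V^\circ$ is bounded, both $\bar e$ and $\mu$ are bounded uniformly in $\nu$.

Suppose that $\theta_*\to\infty$ along a sequence of laws $\nu$, with infinite values allowed. If $\mu=0$ then $\theta_*=\ell$, so we may assume $\mu>0$. Set $t=\infty$ in the saturated case.

If $t$ stayed bounded along a subsequence, the bound $g\le\mu$ would make $p$ dominate a fixed increasing unbounded function on $[0,\infty)$. Then
$$\ell=q(\theta_*)\ge p(\theta_*)-\mathbb E|R|\to\infty,$$
which is impossible. So $t\to\infty$.

Let $\bar V$ be the truncation of $V$ to $[-\ell,\ell]$. In the regular case, the formula $f=e^{\beta+t(sV-\ell)}$ gives, for $x>0$,
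$$\mathbb P(|V|>\ell+x)\le2e^{-tx},\qquad\mathbb E[f;\ sV\le\ell-x]\le e^{\beta-tx}.$$
In the saturated case both left sides vanish.

Thus the tilt concentrates on $\{sV>\ell-x\}$. Since its entropy is at most $\beta$, this event has probability at least $e^{-\beta}-o(1)$. Consequently
$$\mathbb E|V-\bar V|\to0,\qquad\mathbb E|W|\ge\mu-o(1),\qquad\mathbb E|\bar V|\ge2\ell e^{-\beta}-o(1).$$

The tilt $2(s\bar V)_+/\mathbb E|\bar V|$ is bounded by $e^{\beta+o(1)}$, so its entropy is eventually below $\beta'$. Hence $\mathbb E[\bar VV^\circ]\le(1-\gamma_0)\mathbb E|\bar V|$. Substitute this in (4.7), and recall that $V$ and $W$ have the same sign:
$$\mathbb E|R|-1\le\bar e\le(1-\gamma_0)\mathbb E|R|+o(1).$$
So $\gamma_0\mathbb E|R|\le1+o(1)$. But $\gamma_0\mathbb E|R|\ge\gamma_0\mathbb E|\bar V|\ge2-o(1)$, a contradiction. ∎

### 4.6 Noise sensitivity above the phase transition

We prove Theorem 3.3(b). Let $\beta\ge I$, let $\nu$ be the point mass at $K$, and take any $\ell$.

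Suppose $\theta=\theta_*\le K$. Then $R=Z+\theta m$ and $p$ is regular. Since $V$ is unbounded, the infimum defining $\|V\|_\beta$ is attained at some $t$. By (2.4), the Poisson identity and (2.1),
$$\ell=\mathbb E\Big[\frac m\alpha V\Big]\le\frac{I+\log\mathbb E\cosh tV}t\le\|V\|_\beta\le\ell. \tag{4.8}$$
Equality in (2.1) makes $V$ a function of $m$. This is impossible, because $V=p(Z+\theta m)$ has a continuous law.

Hence $\theta_*>K$ for every $\ell$, and $M^*\ge\alpha K^2$. Let $K\to\infty$. ∎

### 4.7 The Gaussian formula as a limit

We prove Theorem 3.3(c). Let $\alpha\to\infty$.

Taking $\phi(m)=m/\alpha$ in (2.3) gives $r_c\ge1-\alpha^2(\cosh(1/\alpha)-1)$, which tends to $1/2$. Inequality (2.2) gives $r_c\le1/2+o(1)$.

Now fix $r<1/2$, and put $M_0=2r/(1-2r)$.

*Upper bound.* Fix the value of $\alpha\ell^2$ above $M_0$, and take $t=2r/(\alpha\ell)$. For large $\alpha$ and every $\nu$,
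$$\beta+\log\mathbb E\cosh tR_\ell\le\beta+\frac{t^2}2+\alpha(\cosh t\ell-1)=\frac1\alpha\Big(r+\frac{2r^2}{\alpha\ell^2}+2r^2+o(1)\Big)<t\ell.$$
So $p_\ell$ is the identity, and $\theta=\ell$ solves (2.4). Hence $M^*\le\alpha\ell^2$.

*Lower bound.* Let $\nu$ be the point mass at $K$, with $\alpha K^2$ fixed below $M_0$. Suppose that $\theta=\theta_*\le K$ for some $\ell$. By (2.4), both $m/\alpha$ and $e^{-\theta^2/2}\sinh\theta Z$ have inner product $\ell$ with $V$. So does their convex combination
$$W'=\frac{\theta^2m+e^{-\theta^2/2}\sinh\theta Z}{1+\alpha\theta^2}.$$
As in (4.8), this forces $J(W')\ge\beta$. However,
$$\mathbb EW'^2=\frac{\alpha\theta^4+\sinh\theta^2}{(1+\alpha\theta^2)^2},\qquad\mathbb EW'^4=O(\alpha^{-2}).$$
By (2.2),
$$\alpha J(W')\le\frac{\alpha K^2}{2(1+\alpha K^2)}+o(1)<r,$$
a contradiction. Hence $M^*\ge\alpha K^2$ for large $\alpha$. ∎

## 5 Extensions

In this section the nonzero entries of $B$ all equal $1$, and the atoms are the $n$ coordinate vectors. Lemmas 4.2 and 4.3, inequality (4.3), and the Poisson limits behind Lemma 4.1 are unchanged.

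### 5.1 Positivity Constraints

Define
$$r_c^+(\alpha)=\mathbb E\big[\Pi\log(\Pi/\alpha)\big],\qquad\Pi\sim\mathrm{Poisson}(\alpha).$$

**Theorem 5.1.** *Let $x^0\ge0$ have $k$ nonzero entries. If $r<r_c^+(\alpha)$, then w.h.p. $x^0$ is the only nonnegative solution of $Ax=Ax^0$. If $r>r_c^+(\alpha)$, then w.h.p. it is not.*

*Proof.* Let $r<r_c^+$. Truncating $\log(\Pi/\alpha)$ from both sides gives a bounded $\psi$ and $\gamma>0$ with
$$c_*:=\mathbb E\psi(\Pi+1)>\beta+\log\mathbb Ee^{\psi(\Pi)}+2\gamma.$$
Put $c_j=\langle b_j,\psi(L)\rangle/d$. As in Lemma 4.1, apart from $o(k)$ columns we have $c_j=c_*+o(1)$ on $S$ and $c_j\le c_*-\gamma$ off $S$.

The column sums of $B$ are equal, so $Bh=0$ implies $\sum_j(c_j-c_*)h_j=0$. If also $h\ge0$ off $S$, then (4.2) gives $\gamma\|h_{S^c}\|_1\le C\kappa\|h\|_1$. The recovery proof of Section 4.2 now finishes as before.

Conversely, uniqueness gives $v$ with $\langle b_j,v\rangle=d$ on $S$ and $\langle b_j,v\rangle<d$ off $S$. Repeat the failure proof with the density $f(a)=\mathbf W_a$. Its limit is $\Pi/\alpha$, which has entropy $r_c^+/\alpha$. ∎

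Since $r_c^+(1)>0.573$, it suffices to take $n=1.75\,k\log(N/k)$. Gaussian matrices need $(2+o(1))k\log(N/k)$ measurements for $\ell_1$ recovery even with the positivity constraint [DT09a].

### 5.2 Other Classes of Matrices

The experiments in [BGIKS] also used $0/1$ matrices with signed signals.

**Theorem 5.2.** *Theorem 3.1 holds for the $0/1$ ensemble, with the same $r_c$, if the nonzero entries of $x^0$ have independent uniform signs $\omega_j$.*

*Proof.* The entries of $\mathbf m=\sum_{j\in S}\omega_jb_j$ have limiting law $m$. Since $\mathbb Ee^{\pm t\psi(m)}=\mathbb E\cosh t\psi(m)$ for odd $\psi$, the recovery proof applies to the columns $\omega_jb_j$.

For failure, let $\Gamma$ consist of the $\lceil ne^{-\gamma d}\rceil$ rows with largest $v_a$ and equally many with smallest $v_a$. Define $S'$ as before, and delete $o(k)$ further columns so that its signs balance. Put $\mathbf W=\frac n{|S'|d}\sum_{j\in S'}\omega_jb_j$.

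Now $\sum_a\mathbf W_a=0$, so $f(\cdot,+)$ and $f(\cdot,-)$ are both densities on rows, each with limiting entropy $I$. The means of $v_a$ under these two densities differ by $2$. So either $v_a-1$ has nonnegative mean under the first, or $-v_a-1$ has nonnegative mean under the second. The Markov step needs only a nonnegative mean, and the rest of the proof is unchanged. ∎

## 6 Relations with Universality and Convex Geometry

The Gaussian boundary has been proved universal for broad classes of dense matrices with independent entries [BLM, OT], and recently for many structured frames in the proportional regime [CZJDL]. For sparse matrices, Korada and Montanari [KM] proved an equivalence with dense ones when the degree tends to infinity at fixed aspect ratio. Omidiran and Wainwright [OW] showed that mild sparsification preserves the support recovery threshold of the LASSO.

In these settings each measurement mixes an unbounded number of nonzero coefficients, which corresponds to $\alpha=\infty$ here. At finite $\alpha$ the interference is not Gaussian, and the optimal dual certificate, $\operatorname{arsinh}(\mathbf m/u)$ up to scale, is nonlinear. For signed signals the tabulated boundary is within three percent of $1/2$ when $1/2\le\alpha\le2$. This may explain why simulations suggested exact agreement.

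Several tools above come from elsewhere. Describing a random polytope through a large-deviation rate function goes back to Dyer, Füredi and McDiarmid [DFM]. VC arguments for locating convex bodies inside random polytopes appear in [Na, GKKMR]. Freezing one coordinate and re-optimizing the others is the usual cavity construction.

## A Some explicit formulae

For $\alpha=1$ we have $\mathbb P(m=j)=e^{-1}\sum_{i\ge0}2^{-2i-|j|}/(i!\,(i+|j|)!)$. To five decimals,
$$\mathbb P(m=0)=0.46576,\qquad\mathbb P(|m|=1)=0.41582,\qquad\mathbb P(|m|=2)=0.09988,$$
$$\mathbb P(|m|\ge3)=0.01854,\qquad\mathbb E\big[|m|;\,|m|\ge3\big]=0.05809.$$

In (2.3), take the odd function with $\phi(1)=\log4$, $\phi(2)=\log7$ and $\phi(j)=\log12$ for $j\ge3$. Then $\mathbb E[m\phi(m)]>1.1094$ and $\mathbb E\cosh\phi(m)<1.8183$. Hence
$$r_c(1)>1.1094-0.5980>0.511.$$

For nonnegative signals, $r_c^+(1)=e^{-1}\sum_{j\ge2}\log j/(j-1)!$. The terms with $j\le7$ already sum to more than $0.573$.
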